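# Optimal calibration by hiding only the last digit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foster's (1999) forecaster randomizes only between two neighboring values. The bounds that have since improved on its total error of $T^{2/3}$ come with no such guarantee. This paper finds the price of that guarantee for binary outcomes and a known horizon $T$. Suppose each forecast must be drawn from an interval of length $T^{-a}$ that the opponent knows, where $0\le a\le 1/2$. Then the minimax expected total $L_1$ calibration error is

$$T^{\max(\gamma,\ 1/2+ba)+o(1)}.$$

Here $\gamma$ is the optimal exponent for unrestricted forecasters and $0<b<1/2$. Both constants are defined by one extremal problem, which is not solved numerically. The formula has a threshold, lying between $a=0.27$ and $a=0.46$. Up to it the restriction leaves the exponent unchanged, and beyond it the restriction costs a power of $T$. The algorithm that attains the bound randomizes between just two forecasts.

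*Journal of Economic Literature* Classification Numbers: C53, C72, C73.

Key words: Calibration, almost deterministic forecasts, minimax rates, sign preservation.

---

A weather forecaster is calibrated if it rains on about 37 percent of the days on which she says 0.37, and likewise for every other number she uses. If the weather is chosen by someone who can predict her forecast exactly, she cannot be calibrated (Oakes 1985). Very little secrecy is needed to rescue her. She can announce that tomorrow's forecast will be either 0.371 or 0.372, and let a coin pick the last digit. The question in this paper is whether she could become calibrated faster by keeping more of the forecast secret.

Foster and Vohra (1998) showed that randomized forecasts can be calibrated. Foster (1999) did it with two adjacent forecasts, using Blackwell's (1956) theorem. With a spacing of $\delta$, his total error over $T$ periods is $O(T\delta+\sqrt{T/\delta})$, and the best spacing makes this $O(T^{2/3})$. Such almost deterministic forecasts were studied further by Kakade and Foster (2004), Foster and Hart (2021), and Gupta and Ramdas (2022).

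For unrestricted forecasters, $T^{2/3}$ is now known not to be optimal. Qiao and Valiant (2021) introduced a sign preservation game to prove lower bounds. Dagan et al. (2025) used a version of it to get an error of $O(T^{2/3-\epsilon})$. Two recent papers, *Optimal Sequential Calibration* (2026) and *The Exponent of Sequential Calibration* (2026), show that this game determines the minimax exponent $\gamma$. The lower bound of Dagan et al. and the upper bound in *Narrowing the Sequential Calibration Gap* (2026) give

$$0.54389\le\gamma\le 0.6629423. \tag{1}$$

These results put no limit on how far apart the possible forecasts are. Indeed, the forecaster of Dagan et al. cancels old errors by making forecasts that may be far from the current probability of rain. An opponent who saw such a forecast coming could make the old error worse. I will show that the optimal exponent can be reached without this kind of surprise, and determine what happens as the randomization is narrowed further.

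Let the outcomes be $X_t\in\{0,1\}$ for $t=1,\dots,T$. In period $t$ the forecaster chooses a distribution $\mu_t$ on $[0,1]$ as a function of the past forecasts and outcomes. Nature sees the past and $\mu_t$, and chooses $X_t$. The forecast $f_t$ is then drawn from $\mu_t$. Define the bias at $x$ and the total error by

$$B(x)=\sum_{t:\,f_t=x}(X_t-x),\qquad K_T=\sum_x |B(x)|.$$

So $K_T/T$ is the usual $L_1$ calibration score. During play, $B(x)$ will mean the bias accumulated so far.

Call the forecaster *$\delta$-local* if every $\mu_t$ is supported in an interval of length $\delta$. Let $V(T,\delta)$ be the minimax value of $EK_T$ over $\delta$-local forecasters. The unrestricted value is $V(T,1)$. Throughout, $T\ge16$ and $T^{-1/2}\le\delta\le1$.

The algorithm uses the following objects.

*The grid.* Let $m$ be the least power of two that is at least $\sqrt T$. The forecasts are $j/m$ for $j=0,\dots,m$, and I write $B_j=B(j/m)$. Call $j$ *positive* if $B_j>1$ and *negative* if $B_j<-1$. *Gap* $i$ is the interval between $i/m$ and $(i+1)/m$.

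*The levels.* Let $n_0$ be the least power of two that is at least $1/\delta$, so $n_0\le m$. There is one level for each $u=4,8,16,\dots,m$. Level $u$ divides the gaps into $n_u=\max(u,n_0)$ equal blocks, called *cells*. A cell has width at most $\min(1/u,\delta)$, and it contains at most two cells of the next level.

*The advisers.* Each level has an adviser. In every period the adviser is shown a cell of its level and answers $+$, $-$, or $*$ (pass). Its answer is a deterministic function of the cells it has been shown. The adviser at level $m$ always answers $+$. The others will be chosen in Lemma 2.

*The registers.* For each level $u$, cell $c$ and sign $s$ there is a register $(u,c,s)$. It holds a grid index, initially undefined, and a weight, initially zero.

In period $t$ the forecaster does the following.

1. Find a gap $i_t$ with $B_{i_t}\ge0\ge B_{i_t+1}$ such that all positive indices are at most $i_t$ and all negative indices are greater than $i_t$.

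2. Show every adviser the cell of its level that contains $i_t$. Let $u$ be the lowest level whose adviser does not pass. Let $c$ be its cell and $s_t$ its answer. The registers *used* in this period are $(u,c,+)$ and $(u,c,-)$.

3. If the index in $(u,c,+)$ is not positive, replace it by $i_t$. If the index in $(u,c,-)$ is not negative, replace it by $i_t+1$. Call the two indices $j_+$ and $j_-$. Let $W_+$ and $W_-$ be the two weights, each increased by one.

4. Forecast according to
$$P(f_t=j_+/m)=\frac{W_-}{W_++W_-},\qquad P(f_t=j_-/m)=\frac{W_+}{W_++W_-}.$$

5. For each sign $s$, let $y_s=s\,(X_t-j_s/m)\,I_{f_t=j_s/m}$, and set the weight of $(u,c,s)$ to
$$W_s\exp\Big(\frac{y_s}{u}-\frac{8}{u^2}I_{s=s_t}\Big).$$

Steps 1 and 4 are Foster's search for a sign change and his hedge, with exponential weights in place of his excesses and deficits.

To see that step 1 can always be carried out, suppose inductively that every positive index is below every negative one. Let $j$ be the largest positive index, or $0$ if there is none. Let $j'$ be the smallest negative index, or $m$ if there is none. Since $B_0\ge0\ge B_m$, we have $j<j'$ and $B_j\ge0\ge B_{j'}$. So a suitable gap lies between them. Step 3 then gives

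$$j_+\le i_t<j_-,\qquad B_{j_+}\ge0\ge B_{j_-}. \tag{2}$$

A bias changes by at most one in a period. Hence only $j_+$ can become positive and only $j_-$ can become negative, which completes the induction. Both possible forecasts are endpoints of gaps in the cell $c$, so the algorithm is $\delta$-local.

**Theorem 1.** *There are constants $\gamma$ and $b$, defined in (4) below, such that the following hold for all $T\ge16$ and $T^{-1/2}\le\delta\le1$.*

*(i) With suitable advisers, the above algorithm guarantees*
$$EK_T\le C\big(T^{\gamma}+\sqrt T\,\delta^{-b}\big)\log^4T,$$
*where $C$ is an absolute constant.*

*(ii) For every $\epsilon>0$ there is a $c_\epsilon>0$, depending only on $\epsilon$, such that*
$$V(T,\delta)\ge c_\epsilon T^{-\epsilon}\big(T^{\gamma}+\sqrt T\,\delta^{-b}\big).$$

*(iii) The constants satisfy*
$$\frac{\gamma-1/2}{1-\gamma}\le b\le\frac{2\gamma-1}{\gamma}.$$

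Taking $\delta=1$ shows that $\gamma$ is the unrestricted exponent in (1). Its existence is due to the two 2026 papers cited above. The new content is the case of small $\delta$.

Put $a^*=(\gamma-1/2)/b$. A window of length $T^{-a}$ permits the unrestricted exponent if and only if $a\le a^*$. By (iii) and (1),

$$0.27<\gamma/2\le a^*\le1-\gamma<0.46 .$$

So two forecasts within $T^{-1/4}$ of each other are enough for the optimal exponent. No randomization inside a window of length $T^{-1/2}$ is enough. Also $b<1/2$, so Foster's bound is improved by a power of $T$ for every $a\in[0,1/2]$. At his best spacing, $\delta=T^{-1/3}$, the optimal error is $O(T^{0.664})$.

The theorem does not give the numerical values of $\gamma$ and $b$, or the exact rate for windows shorter than $T^{-1/2}$. The advisers come from the minimax theorem, and I do not claim that they can be computed efficiently.

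The proof reduces both bounds to one extremal problem, which I describe first. It is a weighted form of sign preservation. Random sequences of cells were used for lower bounds by Dagan et al. (2025), and weighted sign preservation is the key idea of *Optimal Sequential Calibration* (2026).

A *tour* of $n$ cells is a random walk down a finite rooted tree. At each node the walk either stops or moves to a child, with given probabilities. Every node except the root is marked with a cell in $\{1,\dots,n\}$. On a finite probability space, any finite random sequence of cells that is revealed one term at a time, perhaps with side information, is a tour. Its nodes are the possible states of information.

Let $\pi(v)$ be the probability of visiting the marked node $v$. Given that $v$ is visited, let $r_+(v)$ be the probability that all later cells are strictly greater than the cell of $v$. Define $r_-(v)$ in the same way with "strictly smaller." Stopping at $v$ counts toward both. Along any one path, the nodes that are followed only by greater cells have distinct cells. Therefore

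$$\sum_v\pi(v)r_+(v)\le n,\qquad\text{and likewise}\qquad\sum_v\pi(v)r_-(v)\le n. \tag{3}$$

For $p\ge1$ define

$$A_p(n)=\sup_{\text{tours}}\ \sum_v\pi(v)\big(r_+(v)r_-(v)\big)^{p/2},\qquad q(p)=\sup_{n\ge2}\frac{\log A_p(n)}{\log n}.$$

A tour with one visit gives $A_p(n)\ge1$, and (3) gives $A_p(n)\le n$. So $q$ takes values in $[0,1]$, and it is nonincreasing. The constants in the theorem are

$$b=\frac{q(2)}2,\qquad \gamma=1-\frac1{p^*},\qquad\text{where } p^*=\inf\{p\ge2:\ q(p)\le p-2\}. \tag{4}$$

Lemmas 1 and 2 will give the upper bound, and Lemmas 3 and 4 the lower bound.

Let $c_1,\dots,c_T$ be the cells shown to the adviser at level $u$. Say that $+$ *lasts from* $t$ if $c_{t'}\ge c_t$ for all $t'\ge t$. Say that $-$ *lasts from* $t$ if $c_{t'}\le c_t$ for all $t'\ge t$. These inequalities, unlike those for tours, are weak. Define two counts:

- $P_u$ is the number of periods $t$ in which the adviser answers with a sign that lasts from $t$.
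- $Q_u$ is the number of pairs $(c,s)$ for which there is a period $t$ such that $c_t=c$, the adviser passes, and $s$ lasts from $t$.

The adviser's *cost* is $L_u=P_u/u+uQ_u$.

**Lemma 1.** *If every adviser has cost at most $L$ on every sequence of cells, then the algorithm guarantees $EK_T=O(\sqrt T\log T+L\log^2T)$.*

*Proof.* First I bound the weights. Fix a period and condition on the past and on $X_t$. Put $w=W_+W_-/(W_++W_-)$. Step 4 makes $W_s\,P(f_t=j_s/m)=w$ for both signs. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$E\sum_sW_se^{y_s/u}\le W_++W_-+w\Big(\frac{j_--j_+}{mu}+\frac2{u^2}\Big)\le W_++W_-+\frac{3w}{u^2}.$$

The outcome $X_t$ has cancelled. The last step holds because a cell has width at most $1/u$.

The term with $s=s_t$ is at least $we^{-1/4}\ge3w/4$. Step 5 multiplies it by $e^{-8/u^2}\le1-4/u^2$, which removes at least $3w/u^2$. So the sum of all weights rises in expectation by at most 2 per period. Its final value $Z$ therefore has $EZ\le2T$.

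By a *suffix* of a register I mean all the periods in which it is used from some point on. Unrolling step 5 writes the final weight as a sum of exponentials, one for each suffix. So every suffix of the register $(u,c,s)$ satisfies

$$\sum_{t\in\text{suffix}}y_s\le u\log(1+Z)+\frac8u\,\#\{t\in\text{suffix}:\ s_t=s\}. \tag{5}$$

Now take an index $j$ that is positive at the end. Let $t_0$ be the last period that starts with $B_j\le1$. Then $B_j>0$ at the start of $t_0$, and $B_j>1$ ever after. By (2), any forecast of $j/m$ from $t_0$ on is made with $j=j_+$.

Once a register has had $j_+=j$ in a period $t\ge t_0$, step 3 never changes its index again. So the final $B_j$ is at most 1 plus a sum of left sides of (5), with one suffix for each such register. Call these registers *charged*. No register is charged for two different indices.

Step 1 and (2) give $i_t\ge j$ for all $t\ge t_0$. Gap $j$ belongs to the cell of each register charged for $j$. Hence, at that register's level, $+$ lasts from every period of its suffix.

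Treat the indices that end up negative in the same way, with minus registers. Summed over all charged registers, the last terms of (5) are then at most $8\sum_uP_u/u$.

It remains to count the charged registers. There are at most $2m$ at level 4. Consider a charged register at level $2u$, and a period of its suffix. In that period the adviser at level $u$ passed. The register's sign lasts from that period at level $2u$, and so also at level $u$. Each cell has at most two subcells, so at most $2Q_u$ registers are charged at level $2u$. Adding up,

$$K_T\le m+1+8\sum_u\frac{P_u}u+\Big(8m+4\sum_uuQ_u\Big)\log(1+Z).$$

There are $O(\log T)$ levels, $m<2\sqrt T$, and $E\log(1+Z)\le\log(1+2T)$. This proves the lemma. $\square$

Notice that the algorithm never has to reach out and cancel a distant error. The sign change in step 1 cannot move past a large bias until Nature has allowed that bias to disappear.

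**Lemma 2.** *For every level $u$, every $p\ge2$ and every $\psi>0$, there is an adviser whose cost on every sequence is at most*
$$3\psi T+6(1+\log_2T)^2\,\psi^{1-p}\,u^{2-p}\,n_u^{q(p)}.$$

*Proof.* Suppose first that $c_1,\dots,c_T$ has a known distribution. Put $\eta=\psi u$. Given $c_1,\dots,c_t$, let the adviser answer with a sign whose conditional probability of lasting is at most $\eta$. If there is no such sign, let it pass. Then $EP_u/u\le\psi T$.

To bound $EQ_u$ I will turn the passes into tours. The difficulty is that a sign can last through many returns to its cell. Define the two *ages* of period $t$ by

$$g_+(t)=t-\max\{t'<t:\ c_{t'}<c_t\},\qquad g_-(t)=t-\max\{t'<t:\ c_{t'}>c_t\},$$

where the maximum of the empty set is 0. The *class* of $t$ is the pair $(\lfloor\log_2g_+(t)\rfloor,\lfloor\log_2g_-(t)\rfloor)$. There are at most $(1+\log_2T)^2$ classes.

Fix a class. List in order the cells at which the adviser passes in periods of this class. Merge each run of equal consecutive terms into one entry. An entry is revealed in the first period of its run, together with the history up to that period. This defines a tour of $n_u$ cells.

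I claim that if $+$ lasts from a period $t$ in some run, then all later entries are strictly greater than $c_t$. They are certainly at least $c_t$. If one of them equals $c_t$, there are periods $t<t'<t''$ in the class with $c_{t'}>c_t=c_{t''}$. Let $[2^k,2^{k+1})$ be the range of $g_+$ in this class. Since $+$ lasts from $t$, we have $g_+(t'')=g_+(t)+t''-t$, and so $t''-t<2^k$. But then $g_+(t')\le t'-t<2^k$, which is a contradiction. The same argument applies to $-$.

The claim has two consequences. First, every node that the tour can visit has $r_+,r_->\eta$, because the adviser passed in the first period of the run. Second, the expected number of pairs that this class contributes to $Q_u$ is at most $\sum_v\pi(v)(r_+(v)+r_-(v))$.

For $p\ge2$ we have $(r_+r_-)^{p/2}\ge\max(r_+,r_-)\min(r_+,r_-)^{p-1}$. So this expected number is at most

$$2\eta^{1-p}A_p(n_u)\le2\eta^{1-p}n_u^{q(p)}.$$

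Summing over classes shows that $EL_u$ is at most one third of the stated bound.

There are finitely many advisers and finitely many sequences. By the minimax theorem, some random adviser has expected cost at most one third of the stated bound on every fixed sequence.

Finally, define a deterministic adviser that gives, after each $c_1,\dots,c_t$, the most likely answer of the random adviser. That answer has probability at least $1/3$. Fix a sequence. Any period or pair counted in $P_u$ or $Q_u$ for the new adviser is counted with probability at least $1/3$ for the random one. So the cost is at most tripled. $\square$

The lower bound needs tours in which $r_+$ and $r_-$ are both large. They are obtained by substituting a tour into itself, as Qiao and Valiant (2021) did for their game. The combination of substitution with reflection appears in *The Exponent of Sequential Calibration* (2026).

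**Lemma 3.** *Let $p\ge2$ and $\kappa<q(p)$. There are $n\ge2$ and $\lambda\in(0,1]$ with the following property. For every large $d$ there is a tour of $N=n^d$ cells in which every node has*
$$r_+,r_-\ge\eta:=\lambda^de^{-d^{2/3}},$$
*and whose expected number of visits $S$ satisfies $S\eta^p\ge N^\kappa$.*

*Proof.* Choose $n$ and a tour with $A=\sum_v\pi(v)(r_+(v)r_-(v))^{p/2}>n^\kappa$. Let a fair coin at the root decide whether to follow this tour or its mirror image. This leaves $A$ unchanged.

Give each node $v$ the probability $\pi(v)(r_+(v)r_-(v))^{p/2}/A$. By symmetry, $\log r_+$ and $\log r_-$ have the same finite mean under this distribution. Call it $\log\l_0$ and set $\lambda=l_0$.

Build a tour of $n^d$ cells recursively. Follow the original tour. At each visit, before moving on, run an independent tour of $n^{d-1}$ cells inside the current cell.

A visit of the new tour corresponds to $d$ nodes $(v_1,\dots,v_d)$ of the original. The expected number of visits of this type is $\prod_l\pi(v_l)$. The $d$ walks in progress continue independently. So at such a visit the new $r_s$ is at least $\prod_lr_s(v_l)$.

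Keep only those visits at which both products lie between $\lambda^de^{-d^{2/3}}$ and $\lambda^de^{d^{2/3}}$. Deleting visits cannot decrease $r_+$ or $r_-$ at the remaining ones, so these are at least $\eta$. By Chebyshev's inequality, for large $d$ the types that are kept have probability at least $1/2$ under the product of the distributions above. Therefore

$$S\,\big(\lambda^de^{d^{2/3}}\big)^p\ge A^d/2 .$$

So $S\eta^p\ge A^de^{-2pd^{2/3}}/2$, which exceeds $n^{\kappa d}$ for large $d$. $\square$

**Lemma 4.** *Suppose a tour of $N$ cells has $r_+,r_-\ge\eta$ at every node, and makes $S$ visits in expectation. Let $u$ be a positive integer. If either $u\ge N$ or $\delta<1/(6N)$, then*
$$V(T,\delta)\Big(1+\frac{u^2S}T\Big)\ge c_0\,\eta uS,$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Take a $\delta$-local forecaster that guarantees $EK_T\le V$. For $t\le T$ it also guarantees $EK_t\le2V$. This is because after period $t$ Nature can preserve all positive biases by always playing 1, or all negative biases by always playing 0. Restart the forecaster every $T$ periods. By the triangle inequality it then guarantees $EK_t\le2V(1+t/T)$ for every fixed $t$.

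Nature divides $[1/3,2/3)$ into $N$ equal cells and privately draws a path of the tour. For each visit she plays an *epoch* of $u^2$ periods. Let $\theta$ be the center of the visited cell. In each period she chooses $X_t=1$ with a probability $z$ determined as follows.

- If $u\ge N$, she takes $z=\theta$.
- Otherwise $\delta<1/(6N)$. She takes $z=1$ if the support of $\mu_t$ is entirely below $\theta$, and $z=0$ if it is entirely above $\theta$. In the remaining case she takes $z=\theta$, and the support then lies inside the cell.

Call a period *central* if $z=\theta$ and $f_t$ is in the cell. In every period $z-f_t$ has the same sign as $\theta-f_t$. In every period that is not central,

$$|z-f_t|\ge\frac1{6u}. \tag{6}$$

Let $K$ be the total error when the tour ends. Conditioning on the path gives $EK\le2V(1+u^2S/T)$. So it is enough to show that $\eta uS=O(EK)$.

For each epoch, define $h_+$ to be the sum of two quantities:

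- the change during the epoch in $\sum B(x)^+$, taken over $x$ to the left of the cell;
- the value at the end of the epoch of $\sum B(x)^+$, taken over $x$ in the cell.

Define $h_-$ symmetrically, using $(-B(x))^+$ and the points to the right of the cell. Let $H$ be the expected sum of $h_++h_-$ over all epochs.

First I show that

$$EK\ge\eta H. \tag{7}$$

Condition on the path. While the current cell is to the right of $x$, the expected changes in $B(x)^+$ are nonnegative. Consider the last epoch whose cell is not to the right of $x$, or the start of play if there is none. The final $B(x)^+$ is its value at the end of that epoch plus its changes in the later epochs.

Now sum $h_+$ over those visits that are followed only by greater cells. For each $x$, this sum includes some of the terms just listed, each at most once. The omitted terms have nonnegative expectations. So in expectation the sum is at most the final $\sum_xB(x)^+$.

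Given the path, the expectation of an epoch's $h_+$ is nonnegative and depends only on the path up to that visit. Given that much of the path, the visit is included in the sum with probability at least $\eta$. Averaging over paths, and adding the same inequality for $h_-$, proves (7).

It remains to show that $uS=O(H)$. Let $Y$ denote $\sum|B(x)|$ over the current cell. Let $Y_0$ and $Y_1$ be the expected sums, over epochs, of its initial and final values. Let $D_{\rm in}$ and $D_{\rm out}$ be the expected sums of $|z-f_t|$ over forecasts inside and outside the current cell.

To the left of the cell use $|B|=2B^+-B$, and to the right use $|B|=2(-B)^++B$. Adding all the changes in the total error gives

$$0\le EK=2(H-Y_1)-D_{\rm out}+Y_1-Y_0 .$$

Hence $D_{\rm out}+Y_0+Y_1\le2H$.

Inside the cell, consider $\sum_x\operatorname{sign}(\theta-x)B(x)$. Its expected change, summed over epochs, is $D_{\rm in}$. Therefore $D_{\rm in}\le Y_0+Y_1$. By (6), the expected number of periods that are not central is at most $6u(D_{\rm in}+D_{\rm out})\le12uH$.

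To count the central periods, let $\phi(y)=\sqrt{y^2+u^2}-u$. This function is convex and 1-Lipschitz, and $0\le\phi(y)\le|y|$. Also $\phi''\ge1/(12u)$ on $[-2u,2u]$. Within an epoch, let $\sigma$ be the first moment at which $Y\ge u$, or the end of the epoch if there is no such moment.

Before $\sigma$, a forecast in the cell changes $\sum_{x\in\text{cell}}\phi(B(x))$ by at least $-|z-f_t|$ in expectation. In a central period $X_t$ has variance at least $2/9$, which adds a further $1/(108u)$. So, summing over epochs,

$$\frac{E\,\#\{\text{central periods before }\sigma\}}{108u}\le E\sum Y_\sigma+D_{\rm in}.$$

If an epoch has any periods after $\sigma$, then $Y_\sigma\ge u$, so it has at most $uY_\sigma$ of them. Finally, a forecast in the cell lowers $Y$ by at most $|z-f_t|$ in expectation. This gives $E\sum Y_\sigma\le Y_1+D_{\rm in}$.

Thus the expected number of central periods is also $O(uH)$. The expected number of all periods is $u^2S$, so $uS=O(H)$. Together with (7), this proves the lemma. $\square$

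*Proof of Theorem 1.* For (i), let $p>p^*$, so that $q(p)\le p-2$.

At the levels $u\ge n_0$ we have $n_u=u$. Lemma 2 with $\psi=T^{-1/p}$ gives a cost of $O(T^{1-1/p}\log^2T)$. The constant is absolute and there are finitely many advisers, so we may let $p$ decrease to $p^*$. This gives $O(T^\gamma\log^2T)$.

At the levels $u<n_0$ we have $n_u=n_0$. Lemma 2 with $p=2$ and $\psi=n_0^b/\sqrt T$ gives a cost of $O(\sqrt T\,\delta^{-b}\log^2T)$.

At level $m$ we use instead the adviser that always answers $+$, whose cost is at most $T/m\le\sqrt T$. Lemma 1 now gives (i).

Comparing (i) at $\delta=1$ with the lower bound of Dagan et al. shows that $\gamma>1/2$. So $p^*>2$, and hence $b>0$.

For (ii), first take $2\le p<p^*$. Apply Lemma 3 with $\kappa=p-2$, and put $\psi_d=\eta/N$. Then $N^2S\ge\psi_d^{-p}$. The numbers $\psi_d$ decrease to zero, and $\psi_{d+1}/\psi_d$ is bounded away from zero. So for large $T$ we can choose $d$ such that $\psi_d^{-p}\ge T$ and $\psi_d$ is at least a constant times $T^{-1/p}$. Lemma 4 with $u=N$ gives

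$$V(T,\delta)\ge c_0\,\frac{\eta NS}{2N^2S/T}=\frac{c_0}2\,T\psi_d=\Omega(T^{1-1/p}).$$

Next take $0<\beta<b$, and apply Lemma 3 with $p=2$ and $\kappa=2\beta$. For small $\delta$, let $N=n^d$ be the largest power of $n$ below $1/(6\delta)$. We have $S\eta^2\ge N^{2\beta}\ge1$, and (3) gives $\eta S\le N$. Therefore

$$S\le(\eta S)^2\le N^2\le T.$$

With $u=\lceil\sqrt{T/S}\,\rceil$ we thus have $u^2S\le4T$. Lemma 4 gives

$$V(T,\delta)\ge\frac{c_0}5\sqrt{T\eta^2S}=\Omega\big(\sqrt T\,\delta^{-\beta}\big).$$

When $\delta$ is bounded away from zero, this bound follows from the previous one. Taking $p$ close to $p^*$ and $\beta$ close to $b$ proves (ii) for large $T$. Bounded values of $T$ are covered by Lemma 4 applied to a tour with one cell and one visit.

For (iii), every $p$ with $2\le p<p^*$ satisfies $2b=q(2)\ge q(p)>p-2$. So

$$2b\ge p^*-2=\frac{2\gamma-1}{1-\gamma}.$$

In the other direction, take $p>p^*$. Hölder's inequality gives

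$$A_2(n)\le A_1(n)^{\frac{p-2}{p-1}}A_p(n)^{\frac1{p-1}}\le n^{\frac{2(p-2)}{p-1}}.$$

Letting $p$ decrease to $p^*$ gives $b\le(p^*-2)/(p^*-1)=(2\gamma-1)/\gamma$. This completes the proof. $\square$
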